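\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Compounding error in imitation learning with action-dependent noise at arbitrary control frequency}
\author{Claude}
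\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for behaviour cloning grow with the number $H$ of decisions, so for a physical system they become vacuous as the control frequency increases. If actions only change the drift of a noisy system, a change of measure replaces $H$ by the elapsed time. If actions also change the noise covariance, as in motor control and portfolio choice, this argument fails, because the trajectory laws of expert and imitator become singular. We determine how errors compound in this case. If one of the two policies is Lipschitz, the performance gap is nearly linear in the root mean square error along the other policy, at every frequency and without a stability assumption. For offline cloning of a Lipschitz expert by an arbitrary measurable policy, the squared loss is not enough. If $K$ bounds the squared Frobenius error of the noise matrix, worst-case errors compound until $H=e^{\Theta(K)}$ and then stop, up to factors polynomial in the dimension and the elapsed time. An exponential loss removes this amplification, and no loss of subexponential growth does. The upper bounds rest on a dimension-free relative entropy inequality between the time marginals of an It\^o process and those of Brownian motion, which needs no regularity of the coefficients.
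\end{abstract}

\section{Introduction}
Behaviour cloning fits a policy to the actions of an expert on the states that the expert visits. Once deployed, the policy visits its own states, and small errors can accumulate. In the worst case the loss in average reward is the per-step error multiplied by the number of steps \cite{RB10}. For a physical system, the number of steps is a design choice: a controller running at 1\,kHz takes a hundred times more decisions than one running at 10\,Hz on the same task. A guarantee for such a system should depend on the duration of the task and should not deteriorate with the clock rate of the controller.

\subsection{Motivation}
We study a controlled diffusion in $\R^d$ with time step $\Delta$,
\begin{equation}\label{eq:dyn}
X_{k+1}=X_k+\Delta\, b(X_k,u_k)+\sqrt{\Delta}\,\sigma(X_k,u_k)\,\xi_k,\qquad 0\le k<H.
\end{equation}
Here $u_k$ is the action, the $\xi_k$ are independent standard Gaussian vectors, $X_0$ has an arbitrary fixed law, and $T=H\Delta$ is the duration. The dependence of $\sigma$ on the action is essential in many applications. Motor noise grows with the motor command \cite{HW98}, and the volatility of a portfolio is set by its holdings \cite{Mer69}.

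\begin{assumption}\label{ass:1}
The coefficients are measurable, $\sigma$ is symmetric positive definite, $I\preceq\sigma^2\preceq\kappa I$ for some $\kappa>1$, and $|b|^2\le B$ for some $B\ge d$. Moreover $\Delta\le 1/16$.
\end{assumption}

This assumption is in force throughout. A general policy may be randomised and may depend on the whole history. A \emph{Markov} policy is a sequence of measurable maps $u_k=\pi_k(X_k)$. Its closed-loop coefficients are $b^\pi_k(x)=b(x,\pi_k(x))$ and $\sigma^\pi_k(x)=\sigma(x,\pi_k(x))$. We call it \emph{regular} if
\begin{equation}\label{eq:reg}
\|\sigma^\pi_k(x)-\sigma^\pi_j(y)\|_F^2+|b^\pi_k(x)-b^\pi_j(y)|^2\le |x-y|^2+|k-j|\Delta
\end{equation}
for all $x,y,j,k$. A Lipschitz constant $L>1$ is reduced to this case by rescaling space by $L$ and time by $L^2$.

If two policies give $X_n$ the laws $p_n$ and $q_n$, their \emph{gap} is
\[
\Gap=\frac1H\sum_{n=1}^H\TV(p_n,q_n).
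\]
This is the largest difference in expected average reward over all measurable rewards $r_n:\R^d\to[0,1]$. If the two policies choose $u$ and $u'$ at the state $x$, their \emph{squared error} is
\[
\ell=\ell^\sigma+\ell^b,\qquad \ell^\sigma=\|\sigma(x,u)-\sigma(x,u')\|_F^2,\qquad \ell^b=|b(x,u)-b(x,u')|^2 .
\]
We write $\ell_k$ for its value at step $k$. When the coefficients are Lipschitz in the action, $\ell$ is at most a multiple of $|u-u'|^2$. It can then be made small by regression, without knowing the dynamics.

The chain rule for relative entropy and Pinsker's inequality give the standard bound
\begin{equation}\label{eq:chain}
\Gap^2\le C\sum_{k<H}\E\big[\ell^\sigma_k+\Delta\,\ell^b_k\big],
\end{equation}
where, for two Markov policies, the expectation may be taken along either one. A mean squared drift error $\eps^2$ costs $T\eps^2$, whereas the same error in the noise costs $H\eps^2$. This cannot be repaired at the level of trajectories, since the quadratic variation reveals any persistent error in $\sigma$ as $\Delta\to0$. We therefore ask:
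\begin{quote}
\emph{When actions affect the noise, does a small imitation error imply a small gap, uniformly in the control frequency?}
\end{quote}

\subsection{Contribution}
We answer this question whenever one of the two policies is regular. The answer has three parts.
\begin{enumerate}
\item If one policy is regular and the mean squared error along the \emph{other} is $\eps^2$, then $\Gap\le C\eps\sqrt{T+\log(3B/\eps^2)}$ for every $\Delta$ (Theorem~\ref{thm:linear}). This covers offline cloning of an arbitrary expert by a regular policy, and interactive imitation of a regular expert by an arbitrary policy.
\item Suppose the expert is regular, the learner is only measurable, and the error is measured on the expert's states. This is the setting of offline cloning with trees, nearest neighbours or tokenised actions. If the \emph{exponential} loss $e^{\lambda\ell^\sigma}-1+\ell^b$ has mean $\eps^2$, with extra weight on early steps, then $\Gap\le\mathrm{poly}(T,B,\log\frac1\eps)\,\eps$ for every $\Delta$ (Theorem~\ref{thm:offline}). The constant $\lambda$ depends only on $\kappa$.
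\item The exponential is necessary (Theorem~\ref{thm:lower}). For the squared loss with $\ell^\sigma\le K$, the factor $H$ in \eqref{eq:chain} is attained, up to a logarithm, as long as $H\le e^{cK}$. By the second result it can always be replaced by $e^{CK}$ times the square of the polynomial above.
\end{enumerate}
Both upper bounds come from Theorem~\ref{thm:main}. It shows that, at a random time, the relative entropy of the state is bounded by the \emph{average} of the per-step covariance errors, where the chain rule gives their \emph{sum}.

\medskip\noindent
\textbf{Related work:} The reduction from imitation to supervised learning and its worst case are due to \cite{RB10}, and the interactive remedy DAgger to \cite{RGB11}. For realisable experts, \cite{FBM24} obtain horizon-independent guarantees for the logarithmic loss, and \cite{RBH25} study its error amplification under misspecification. Both measure the Hellinger distance between trajectory laws, which here tends to its maximum under any persistent misspecification of $\sigma$. In deterministic continuous control, errors can compound exponentially in the horizon \cite{SPJ25}, and positive results such as \cite{PZTM22,BJP23,CX26} rely on stability. For reinforcement learning in diffusions, \cite{BHX26} prove frequency-uniform regret bounds with a constant noise covariance, and \cite{MWZZ26} treat a controlled covariance separately, in dimension one. We know of no earlier frequency-uniform guarantee for offline cloning by measurable policies when the noise is controlled.

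Relative entropy bounds between diffusions with different noise matrices appear in \cite{BRS16,RW23}. They require both matrices to be regular, and the bound of \cite{BRS16} involves their derivatives and the score of one of the laws. Krylov's estimate \cite{Kry80} allows rough coefficients, but it uses an $L^{d+1}$ norm and so loses a dimension-dependent power of the error. The covariance cost in Theorem~\ref{thm:main} is, up to a factor of two, the integrand of Gantert's specific relative entropy \cite{Gan91}, which F\"ollmer \cite{Fol22} compared with a transport distance on paths.

Our proofs use several known ideas. Combining a Brenier map with a trace--determinant inequality follows \cite{CE02,Ser18}. The Wasserstein distance between the marginals of two diffusions was differentiated in \cite{AJK15}, and Wasserstein projections under a density constraint were studied in \cite{DMSV16}. Lemma~\ref{lem:steer} adapts coupling by change of measure \cite{Wan11,AC23}. Lemma~\ref{lem:bridge} is a short-time version, with explicit dependence on $d$, of Gaussian lower bounds such as \cite{She91,LM10}.

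\medskip\noindent
\textbf{Notation and conventions:} The letters $C$ and $c$, with or without subscripts, denote positive constants that depend only on $\kappa$. We identify a measure with its density, and write $\gamma=\cN(0,I)$, $z_+=\max\{z,0\}$ and $\E[U;E]=\E[U\one_E]$. For a positive definite matrix $A$ and a real $z$, put
\[
D(A)=\tr A-d-\log\det A\ge0,\qquad \Psi(z)=z-1+e^{-z}\ge0 .
\]
If $\kappa^{-1}I\preceq A\preceq\kappa I$, then $c\|A-I\|_F^2\le D(A)\le C\|A-I\|_F^2$. Hence, for $\sigma,\sigma'$ as in Assumption~\ref{ass:1},
\begin{equation}\label{eq:gausskl}
\KL\big(\cN(x,t\sigma^2)\,\|\,\cN(y,t\sigma'^2)\big)\le\frac{|x-y|^2}{2t}+C\|\sigma-\sigma'\|_F^2 .
\end{equation}
We use the probability measure $\omega(dt)=\frac14t^{-3/4}dt$ on $[0,1]$ and its discretisation
\[
\omega^m_j=(j/m)^{1/4}-((j-1)/m)^{1/4},\qquad 1\le j\le m .
\]
These weights sum to one and satisfy $\omega_j^m\ge 1/(4m)$ and $\omega^m_{j+1}\le\omega^m_j\le6\,\omega^m_{j+1}$. If an argument runs past the horizon, both policies are continued by the last map of the regular one. This preserves \eqref{eq:reg} and adds no error.

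\section{A relative entropy bound between an It\^o process and Brownian motion}
Let $W$ be a Brownian motion for a filtration $(\cF_t)$, and let
\[
Z_t=\int_0^t\beta_r\,dr+\int_0^t\theta_r\,dW_r,\qquad 0\le t\le1 .
\]
We assume that $\beta$ and $\theta$ are progressively measurable and bounded, and that $A_t=\theta_t\theta_t^T$ is bounded below by a positive multiple of $I$. These bounds do not enter the estimates. The deviation of $Z$ from Brownian motion at time $t$ is measured by the cost
\[
\Gamma_t=D(A_t)+4|\beta_t|^2 .
\]
We first treat a smoothed and normalised version of $Z$.

\begin{lemma}\label{lem:level}
Fix $\eta\in(0,1)$ and let $G\sim\gamma$ be independent of $\cF_1$. For $t\in[0,1-\eta]$, let $\mu_t$ be the law of $Y_t=(Z_t+\sqrt\eta\,G)/\sqrt{t+\eta}$, and put $\Lambda_t=\log(\mu_t/\gamma)(Y_t)$. Let $\tau$ be an independent time with density proportional to $(t+\eta)^{-3/4}$ on $[0,1-\eta]$. Then $\E\Lambda_\tau\le\E\Gamma_\tau$, and for every $a\ge0$,
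\begin{equation}\label{eq:level}
\E\big[(\Psi(\Lambda_\tau-a)-\Gamma_\tau)_+\,;\,\Lambda_\tau>a\big]\le\E\big(\Gamma_\tau-\Psi(\Lambda_\tau-a)\big)_+ .
\end{equation}
\end{lemma}

\begin{proof}
Write $s=t+\eta\in[\eta,1]$. The densities $\mu_t$ are positive and uniformly bounded, with bounded second moments, so $\sup_t\E|\Lambda_t|<\infty$. Define
\[
\cW(t)=\tfrac12\min\{W_2^2(\mu_t,r):\ r\text{ a probability measure with } r\le e^a\gamma\}.
\]
The constraint set is compact for the Wasserstein distance $W_2$, so the minimum is attained. Since $\mu_0=\gamma$, we have $\cW(0)=0$.

\emph{Step 1: the projection.} Fix $t$ and a minimiser $r$, and drop the index $t$. By the theorems of Brenier and McCann \cite[Theorems 2.12 and 4.8]{Vil03}, the optimal map from $\mu$ to $r$ is the gradient of a convex function $\psi$, whose Alexandrov Hessian $J$ satisfies $\mu(y)=r(\nabla\psi(y))\det J(y)$ almost everywhere. Put $Y'=\nabla\psi(Y)$. Since $r\le e^a\gamma$,
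\begin{equation}\label{eq:jac}
\log\det J(Y)\ge\Lambda-a+\tfrac12\big(|Y'|^2-|Y|^2\big).
\end{equation}
Let $M=\{y:\nabla\psi(y)\ne y\}$ be the set of points that move. The mass outside $M$ stays in place, so $\mu\le r\le e^a\gamma$ almost everywhere there. Also $J=I$ at almost every density point of the complement of $M$. Thus, almost surely,
\begin{equation}\label{eq:off}
Y\notin M\quad\Longrightarrow\quad Y'=Y,\quad J(Y)=I,\quad \Lambda\le a .
\end{equation}

Next, $r=e^a\gamma$ almost everywhere on $M$. Otherwise $w=\one_M\min\{\mu,\,e^a\gamma-r\}$ is non-zero. Leaving $w$ in place and moving $\mu-w$ by $\nabla\psi$ is then strictly cheaper, and the resulting measure is at most $r+w\le e^a\gamma$. This contradicts minimality. Since only points of $M$ are sent into $M$, we conclude that
\begin{equation}\label{eq:sat}
\E[e^{a-\Lambda};Y\in M]=e^a\gamma(M)=r(M)\le\mu(M).
\end{equation}

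\emph{Step 2: the derivative of $\cW$.} For $\varphi\in C_c^\infty(\R^d)$, It\^o's formula and Gaussian integration by parts in $G$ give $\frac{d}{dt}\E\varphi(Y_t)=\E\langle V_t,\nabla\varphi(Y_t)\rangle$ for almost every $t$, where
\[
V_t=-\frac{Y_t}{2s}+\frac{\beta_t}{\sqrt s}+\frac{A_tG}{2\sqrt{s\eta}} .
\]
So $(\mu_t)$ solves the continuity equation with the velocity $\E[V_t\mid Y_t]$, which is bounded in $L^2$.

We use three facts from \cite[Theorem 8.3.1, Propositions 8.4.6 and 8.5.2]{AGS08}. First, such a curve is Lipschitz in $W_2$. Second, for almost every $t$, $W_2(\mu_{t+h},(\mathrm{id}+hv_t)_\#\mu_t)=o(h)$, where $v_t$ is the projection of the velocity onto the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$ in $L^2(\mu_t)$. Third, $\mathrm{id}-\nabla\psi$ belongs to this closure.

By the first fact, $\cW$ is Lipschitz. Using the minimiser at time $t$ as a competitor at time $t+h$, the other two give, for almost every $t$,
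\begin{equation}\label{eq:deriv}
\cW'(t)\le\E\langle Y-Y',v_t(Y)\rangle=\E\langle Y-Y',V\rangle .
\end{equation}

\emph{Step 3: the determinant inequality.} Given $\cF_1$, the vector $Y$ is Gaussian with covariance $(\eta/s)I$. As $\E|Y'|^2<\infty$, the map $\nabla\psi$ is almost surely square integrable for this Gaussian. We may therefore integrate by parts against a cutoff and then remove the cutoff. The distributional Hessian of $\psi$ dominates $J$, so
\[
\E\langle Y',AG\rangle\ge\sqrt{\eta/s}\;\E\tr(AJ(Y)),\qquad\text{while}\qquad \E\langle Y,AG\rangle=\sqrt{\eta/s}\;\E\tr A .
\]
Substituting into \eqref{eq:deriv},
\[
2s\,\cW'\le\E\big[\tr A-\tr(AJ(Y))-\langle Y-Y',Y\rangle+2\sqrt s\,\langle Y-Y',\beta\rangle\big].
\]
By \eqref{eq:off}, the integrand vanishes when $Y\notin M$. When $Y\in M$, the inequality $D(A^{1/2}JA^{1/2})\ge0$ reads $\tr A-\tr(AJ)\le D(A)-\log\det J$. With \eqref{eq:jac}, it bounds the integrand by
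\[
D(A)-(\Lambda-a)-\tfrac12|Y-Y'|^2+2\sqrt s\,\langle Y-Y',\beta\rangle\le\Gamma-(\Lambda-a)-\tfrac14|Y-Y'|^2 .
\]
Since $\E|Y-Y'|^2=2\cW$, we obtain
\begin{equation}\label{eq:diffineq}
2s^{3/4}\,\frac{d}{dt}\big(s^{1/4}\cW\big)\le\E[\Gamma-(\Lambda-a)\,;\,Y\in M].
\end{equation}

\emph{Step 4: integration.} For $a=0$, the right side of \eqref{eq:diffineq} is at most $\E\Gamma-\E\Lambda$, by \eqref{eq:off}. For general $a$, \eqref{eq:sat} shows that it is at most $\E[\Gamma-\Psi(\Lambda-a);Y\in M]$. By \eqref{eq:off}, this is at most
\[
\E(\Gamma-\Psi(\Lambda-a))_+-\E[(\Psi(\Lambda-a)-\Gamma)_+;\Lambda>a].
\]
Multiply by $s^{-3/4}$ and integrate in $t$. Both claims follow because $\cW(0)=0$ and $\cW\ge0$.
\end{proof}

The lemma leads to our central estimate. Its second part says that costs below a small threshold have almost no effect on large values of the likelihood ratio.

\begin{theorem}\label{thm:main}
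Let $\tau\sim\omega$ be independent of $\cF_1$. For almost every $t$, the law of $Z_t$ has a density $f_t$ with respect to $\cN(0,tI)$, and $\Lambda=\log f_\tau(Z_\tau)$ satisfies
\begin{align}
\E\Lambda=\int_0^1\KL\big(\Law(Z_t)\,\|\,\cN(0,tI)\big)\,\omega(dt)&\le\E\Gamma_\tau,\label{eq:main1}\\
\E(\Lambda-4)_+&\le4\,\E(\Gamma_\tau-\delta^2)_++e^{-1/(8\delta)}\qquad(0<\delta\le\tfrac13).\label{eq:main2}
\end{align}
\end{theorem}

\begin{proof}
We first prove \eqref{eq:main2} for the variables $\Lambda=\Lambda_\tau$ and $\Gamma=\Gamma_\tau$ of Lemma~\ref{lem:level}. Put $\chi=\E(\Gamma-\delta^2)_+$ and $F(y)=\PP(\Lambda>y)$. For $z\le0$ we have $\Psi(z)\ge z^2/2$, so $\Psi(\Lambda-a)<\delta^2$ implies $\Lambda>a-2\delta$. Inserting $\Gamma\le\delta^2+(\Gamma-\delta^2)_+$ on both sides of \eqref{eq:level} gives
\begin{equation}\label{eq:rec}
\E\big[(\Psi(\Lambda-a)-\delta^2)_+;\Lambda>a\big]\le\delta^2F(a-2\delta)+2\chi .
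\end{equation}
On $[0,1]$ we have $\Psi(z)\ge z^2/3$, so $\Psi(z)\ge3\delta^2$ for all $z\ge3\delta$. Hence $F(y+5\delta)\le\frac12F(y)+\chi/\delta^2$ for $y\ge0$. Iterating $\lfloor1/(5\delta)\rfloor$ times gives
\[
F(1)\le2\cdot2^{-1/(5\delta)}+2\chi/\delta^2 .
\]
Now take $a=2$ in \eqref{eq:rec} and use $\Psi(z)-\delta^2\ge z-2$. This yields $\E(\Lambda-4)_+\le\delta^2F(1)+2\chi\le4\chi+e^{-1/(8\delta)}$.

It remains to let $\eta\to0$. The law $\omega_\eta$ of the random time converges to $\omega$ in total variation, so the right sides converge. The left sides have the form $\int\Phi(dP_\eta/dQ_\eta)\,dQ_\eta$, where $P_\eta=\Law(\tau,Y_\tau)$, $Q_\eta=\omega_\eta\otimes\gamma$, and $\Phi(f)$ is $f\log f-f+1$ or $f(\log f-4)_+$. Both functions are non-negative, convex and superlinear. Such functionals, set to $+\infty$ when absolute continuity fails, are jointly weakly lower semicontinuous \cite[Lemma 9.4.3]{AGS08}. Since $P_\eta$ converges weakly to $\Law(\tau,Z_\tau/\sqrt\tau)$ with $\tau\sim\omega$, the theorem follows.
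\end{proof}

The cost in \eqref{eq:main1} is averaged along $Z$. It can be averaged along Brownian motion instead, at the price of an exponential.

\begin{corollary}\label{cor:dv}
If $\Gamma_t\le g(t,Z_t)$ for a bounded measurable $g$, then $\E\Lambda\le\log\E e^{2g(\tau,W_\tau)}$.
\end{corollary}
\begin{proof}
By \eqref{eq:main1} and the Donsker--Varadhan inequality, $2\E\Lambda\le\E[2g(\tau,Z_\tau)]\le\E\Lambda+\log\E e^{2g(\tau,W_\tau)}$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:dv} is already an offline guarantee when the expert is a Brownian motion. A regular expert is only approximately Brownian, and only over a short time. The threshold $\delta$ in \eqref{eq:main2} will absorb this approximation.
\end{remark}

\subsection{The discrete-time case}
Theorem~\ref{thm:main} concerns almost every time, whereas \eqref{eq:dyn} lives on a grid. The following version is proved in Appendix~\ref{app:discrete}.

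\begin{proposition}\label{prop:discrete}
Let $X_0=x$ and $X_{k+1}=X_k+\Delta b_k+\sqrt\Delta\,\sigma_k\xi_k$ for $k<m$, with adapted coefficients. Suppose that these and a fixed matrix $\bar\sigma$ obey the bounds of Assumption~\ref{ass:1}. Put
\[
\gamma_j=\cN(x,j\Delta\bar\sigma^2),\qquad e_k=\|\sigma_k-\bar\sigma\|_F^2+m\Delta|b_k|^2 .
\]
Then, with sums over $1\le j\le m$,
\begin{equation}\label{eq:disc1}
\sum_j\omega_j^m\,\KL(\Law(X_j)\,\|\,\gamma_j)\le C_0\sum_j\omega^m_j\,\E e_{j-1}.
\end{equation}
Moreover, for $0<\delta\le c$ and measurable functions $g_j\ge0$,
\begin{equation}\label{eq:disc2}
\sum_j\omega^m_j\,\E g_j(X_j)\le C_0\sum_j\omega^m_j\Big(\E(e_{j-1}-\delta^2)_++\int(e^{g_j}-1)\,d\gamma_j\Big)+C_0e^{-c/\delta}.
\end{equation}
\end{proposition}

\section{From relative entropy to imitation guarantees}
We now replace Brownian motion by a regular policy and allow any duration.

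\begin{theorem}\label{thm:linear}
Let $\pi$ be any policy and $\pi'$ a regular policy. Suppose that $\frac1H\sum_{k<H}\E\ell_k\le\eps^2$ along the trajectory of $\pi$, where $0<\eps\le1$. Then
\[
\Gap(\pi,\pi')\le C\eps\sqrt{T+\log(3B/\eps^2)} .
\]
\end{theorem}

\begin{proof}
Let $X$ follow $\pi$, with marginals $p_n$, and let $\cF_i$ be its history up to and including the action $u_i$. Let $q_n$, $Q_{i,n}$ and $\sigma'_i$ be the marginals, transition kernels and noise matrices of $\pi'$. For an integer $m\ge1$ put
\[
\cE_i=\sum_{k<i}\Big(\Delta+\frac1{i-k+m}\Big)\E\ell_k,\qquad\text{so that}\qquad\frac1H\sum_{i<H}\cE_i\le\eps^2\big(T+\log(1+H/m)\big).
\]
For each $i$, Lemma~\ref{lem:steer} provides a random vector $Y_i$ with
\begin{equation}\label{eq:steer}
\KL(\Law(Y_i)\,\|\,q_i)+\frac{\E|X_i-Y_i|^2}{m\Delta}\le C\cE_i .
\end{equation}

Suppose first that $H<B(1+T)/\eps^2$, and take $m=1$. Compare one step of $\pi$ from $X_i$ with one step of $\pi'$ from $Y_i$. By \eqref{eq:reg}, \eqref{eq:gausskl}, \eqref{eq:steer} and Pinsker's inequality, $\TV^2(p_{i+1},q_{i+1})\le C(\cE_i+\E\ell_i)$. Averaging over $i$ proves the claim.

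Otherwise take $m=\lfloor\eps^2H/(B(1+T))\rfloor\ge1$. Then
\[
m\Delta B\le\eps^2,\qquad m/H\le\eps^2,\qquad \log(1+H/m)\le T+\log(3B/\eps^2).
\]
Fix $i<H$ and write $\gamma_j^x=\cN(x,j\Delta\sigma'_i(x)^2)$. For $m<j\le2m$ and $n=i+j$,
\begin{align*}
\TV(p_n,q_n)\le{}&\E\,\TV\big(\Law(X_n\mid\cF_i),\gamma_j^{X_i}\big)+\E\,\TV\big(\gamma_j^{X_i},\gamma_j^{Y_i}\big)\\
&+\E\,\TV\big(\gamma_j^{Y_i},Q_{i,n}(Y_i,\cdot)\big)+\TV(\Law(Y_i),q_i).
\end{align*}
The squares of the second and fourth terms are at most $C\cE_i$, by \eqref{eq:reg}, \eqref{eq:gausskl} and \eqref{eq:steer}.

For the first term, apply \eqref{eq:disc1} conditionally on $\cF_i$, over $2m$ steps and with $\bar\sigma=\sigma'_i(X_i)$. For $k\le 2m$ we have $\E|X_{i+k}-X_i|^2\le Cm\Delta B\le C\eps^2$, so \eqref{eq:reg} gives $\E e_k\le2\E\ell_{i+k}+C\eps^2$. The third term is treated in the same way, with $\ell=0$. As $\omega^{2m}_j\ge1/(8m)$,
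\[
\frac1m\sum_{j=m+1}^{2m}\TV^2(p_{i+j},q_{i+j})\le C\Big(\cE_i+\eps^2+\sum_{j=1}^{2m}\omega_j^{2m}\,\E\ell_{i+j-1}\Big).
\]
Sum over $i<H$ and divide by $H$. Each $n\in[2m,H]$ occurs $m$ times on the left. The indices $n<2m$ contribute at most $2m/H\le2\eps^2$ to $\frac1H\sum_n\TV^2(p_n,q_n)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Behaviour cloning with regular policies}
Let $\pi$ be the expert and $\pi'$ the learner. The hypothesis of Theorem~\ref{thm:linear} is then a bound on the usual offline risk $L(\pi')=\frac1H\sum_k\E\ell_k$. The expert may be discontinuous, randomised and history dependent.

For example, let $\Pi$ be a finite class of regular policies, and minimise the empirical risk over $n$ independent expert decisions taken at uniformly random steps. Since $\ell\le(\kappa+4)B$, Bernstein's inequality shows that, with probability at least $1-\delta$, the minimiser has risk at most $3\min_\Pi L+CB\log(2|\Pi|/\delta)/n$. Neither the sample size nor the amplification of the approximation error depends on $\Delta$.

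\subsection{Interactive imitation}
Now let $\pi'$ be the expert and $\pi$ the learner. The hypothesis becomes a bound on the error at the learner's own states, which is the quantity that DAgger controls \cite{RGB11}. With a regular expert and interaction, the squared loss therefore suffices for any policy class.

\section{An exponential loss for offline learning with arbitrary policies}
The remaining case has a regular expert, an irregular learner and offline data. Theorem~\ref{thm:linear} does not apply, because the error is now measured along the regular policy.

\begin{theorem}\label{thm:offline}
There is $\lambda=\lambda(\kappa)\ge1$ with the following property. Let $T\ge1$ and $0<\eps\le1$. Let $\pi^*$ be regular and let $\hat\pi$ be any Markov policy. Suppose that, along the trajectory of $\pi^*$,
\begin{equation}\label{eq:exploss}
\sum_{k<H}\omega^H_{k+1}\,o_k\le\eps^2,\qquad\text{where}\quad o_k=\E\big[e^{\lambda\ell^\sigma_k}-1+\ell^b_k\big].
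\end{equation}
Then $\Gap(\hat\pi,\pi^*)\le C\,T^{3/2}\big(B+\log\frac1\eps\big)^{6}\,\eps$.
\end{theorem}

Condition \eqref{eq:exploss} holds in particular if $o_k\le\eps^2$ for every $k$. Its left side is the risk obtained by drawing the training step as $\lfloor HU^4\rfloor$, with $U$ uniform on $[0,1)$.

\begin{proof}
Take $\lambda=2C_0+1$, with $C_0$ from Proposition~\ref{prop:discrete}. Put $R^2=C_1(B+\log\frac1\eps)$. The constant $C_1\ge 1$ is chosen last, so large that $\delta=4R^{-2}$ is admissible in \eqref{eq:disc2} and that each remainder of the form $e^{CB-cR^2}$ below is at most $\eps^2$.

By \eqref{eq:exploss}, $\sum_ko_k\le4H\eps^2$. If $\Delta>R^{-6}$, then $H\le TR^6$ and the claim follows from \eqref{eq:chain}. Otherwise let $m=\lfloor R^{-6}/\Delta\rfloor$ and $N=H/m$, so that $1\le N\le2TR^6$. Write $\omega_j=\omega^m_j$. Let $q_n$ be the marginals of $\pi^*$ and $\hat P_{i,n}$ the transition kernels of $\hat\pi$. Define
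\[
\rho(i,n)=\TV(q_i\hat P_{i,n},q_n),\qquad \nu_i^2=\eps^2+\sum_{j=1}^m\omega_j\,o_{i+j-1}.
\]
Thus $\rho(i,n)$ is the discrepancy at step $n$ if the learner takes over from the expert at step $i$.

\emph{Step 1: the learner's own error over $m$ steps.} Put $\tilde\ell_k=\ell_k^\sigma+\ell^b_k/(4B)$, a function of the state with values in $[0,\kappa B+1]$. Start $\hat\pi$ from a point $x$ at step $i$, and set $\bar\sigma=\sigma_i^{\pi^*}(x)$. Let $\tilde X_0=x,\tilde X_1,\dots,\tilde X_m$ follow $\hat\pi$ until the first exit from the ball of radius $2R^{-2}$ around $x$. From then on let it have zero drift and noise matrix $\bar\sigma$.

An exit is unlikely. The total drift is at most $m\Delta\sqrt B\le R^{-2}$. The martingale part $\mathcal M$ satisfies $\E e^{\langle v,\mathcal M_m\rangle}\le e^{\kappa m\Delta|v|^2/2}$ for all $v$. Averaging over a Gaussian $v$ gives $\E e^{|\mathcal M_m|^2/(4\kappa m\Delta)}\le2^{d/2}$. By Doob's inequality, an exit has probability at most $2^{d/2}e^{-R^2/(4\kappa)}$.

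Before the exit, \eqref{eq:reg} shows that the costs in Proposition~\ref{prop:discrete} satisfy
\[
e_k\le2\ell^\sigma_{i+k}(\tilde X_k)+2(4R^{-4}+R^{-6})+R^{-6}B\le2\tilde\ell_{i+k}(\tilde X_k)+\delta^2 .
\]
From the exit onwards they vanish. Let $S=\sum_{j=1}^m\omega_j\,\E\tilde\ell_{i+j-1}(\tilde X_{j-1})$. Apply \eqref{eq:disc2} with $g_j=\lambda\tilde\ell_{i+j}$ for $j<m$ and $g_m=0$. The weights decrease, so the left side is at least $\lambda(S-\omega_1\tilde\ell_i(x))$. The thresholded costs on the right contribute at most $2C_0S$. By the choice of $\lambda$,
\[
S\le\lambda\omega_1\tilde\ell_i(x)+C_0\sum_{j=1}^{m-1}\omega_j\int\big(e^{\lambda\tilde\ell_{i+j}}-1\big)d\gamma_j+C_0e^{-cR^2}.
\]

We next replace $\gamma_j$ by the expert's transition law. By Lemma~\ref{lem:bridge}, $\gamma_j$ is at most $C$ times that law on the ball of radius $R\sqrt{j\Delta}$ around $x$. The complement of this ball has $\gamma_j$-measure at most $2^{d/2}e^{-R^2/(4\kappa)}$, and the integrand is at most $e^{CB}$. We also have
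\[
\lambda\tilde\ell\le e^{\lambda\tilde\ell}-1\le C(e^{\lambda\ell^\sigma}-1+\ell^b),\qquad \omega_j\le6\omega_{j+1}.
\]
Averaging over $x\sim q_i$ therefore gives $\int S\,dq_i\le C\nu_i^2$. Undoing the modification after the exit adds at most $e^{CB-cR^2}$. Finally, $\ell\le4B\tilde\ell$ and $\omega_j\ge1/(4m)$. Hence $\hat\pi$, started from $q_i$, has mean squared error at most $CB\nu_i^2$ along its own next $m$ steps.

\emph{Step 2: the gap over $m$ steps.} Apply Theorem~\ref{thm:linear} to these $m$ steps, with initial law $q_i$. Since $m\Delta\le1$ and $\nu_i\ge\eps$,
\begin{equation}\label{eq:window}
\frac1m\sum_{j=1}^m\rho(i,i+j)\le CR^2\nu_i .
\end{equation}
If the error bound from Step 1 exceeds one, \eqref{eq:window} is trivial.

\emph{Step 3: chaining.} Markov kernels contract total variation, so $\rho(i,n)\le\rho(i,k)+\rho(k,n)$ for $i\le k\le n$. Call $i$ \emph{good} if $\nu_i^2\le25N\eps^2$. Since $\sum_{i\ge0}(\nu_i^2-\eps^2)\le4H\eps^2$, fewer than $m/6$ indices are not good. The index $0$ is good, because $\omega^m_j=N^{1/4}\omega^H_j$.

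For good $i$, the right side of \eqref{eq:window} is at most $\zeta=CR^2\sqrt N\eps$. So fewer than $m/6$ values of $j\le m$ have $\rho(i,i+j)>6\zeta$. There is therefore a $j\in(m/2,m]$ such that $i+j$ is good and $\rho(i,i+j)\le6\zeta$. Repeating this choice produces good indices $0=i_0<i_1<\cdots$, of which at most $3N$ lie below $H$. For $n\le H$ with $i_l<n\le i_{l+1}$,
\[
\rho(0,n)\le18N\zeta+\rho(i_l,n).
\]
Summing over $n$ and using \eqref{eq:window} once more gives $\Gap\le21N\zeta\le CT^{3/2}R^{11}\eps$.
\end{proof}

If $\ell^\sigma\le K$, then $e^{\lambda\ell^\sigma}-1\le\lambda e^{\lambda K}\ell^\sigma$. Together with \eqref{eq:chain}, this gives a bound for the ordinary squared loss.

\begin{corollary}\label{cor:square}
Let $T\ge1$, let $\pi^*$ be regular, and let $\hat\pi$ be a Markov policy with $\ell_k^\sigma\le K$ at every state and step. If $\sum_{k<H}\omega^H_{k+1}\E\ell_k\le\eps^2$ along $\pi^*$, where $0<\eps\le1$, then
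\[
\Gap(\hat\pi,\pi^*)\le C\min\Big\{\sqrt H,\ e^{CK}\,T^{3/2}\big(B+\log\tfrac1\eps\big)^6\Big\}\,\eps .
\]
\end{corollary}

Both $\sqrt H$ and the exponential in $K$ are needed. In the example below, the learner errs only on a set that the expert rarely visits. Once it is there, its choice of variances alone keeps it there.

\begin{theorem}\label{thm:lower}
For every $\kappa>1$ there are $c,C>0$ such that the following holds whenever $H_0=\min\{H,e^{cK}\}\ge C$. Consider the system $b=0$, $\sigma(x,u)=\mathrm{diag}(u)$, $u\in[1,\sqrt\kappa]^d$, with the constant expert $u=(1,\dots,1)$. There are a dimension $d\le C\log H_0$, an initial law and a time-independent Markov policy $\hat\pi$ such that:
\begin{enumerate}
\item $\ell\le C\log H_0\le K$ at every state;
\item along the expert, $\PP(\ell_k\ne0)\le C/H_0$ for every $k$;
\item $\Gap(\hat\pi,\pi^*)\ge1/200$.
\end{enumerate}
In particular $\E\ell_k\le C(\log H_0)/H_0$ at every step, and yet the gap is constant.
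\end{theorem}

\begin{proof}
We work with the reduced state $X_k/\sqrt\Delta$ modulo $2\pi$ and start it from the uniform law on the torus. Under the expert it stays uniform.

\emph{One coordinate.} Put $\varrho=\frac12(e^{-1/2}+e^{-\kappa/2})$, $\mu=\frac12(e^{-1/2}-e^{-\kappa/2})$ and
\[
f(x)=\cos x+\tfrac\mu2\cos2x .
\]
Then $|f|\le2$ and $f$ has mean zero. Let $v(x)=1$ if $\cos x\ge0$ and $v(x)=\kappa$ otherwise. For a standard normal $\xi$,
\begin{equation}\label{eq:trap}
\E f\big(x+\sqrt{v(x)}\,\xi\big)-\varrho f(x)=\mu|\cos x|+\tfrac\mu2\big(\varrho-e^{-2v(x)}\big)(1-2\cos^2x)\ge\vartheta:=\frac{\mu}{12},
\end{equation}
because $\frac16\le\varrho-e^{-2v(x)}\le1$.

\emph{The policy.} Let $h=\lfloor H_0/3\rfloor$, $d=\lceil32\vartheta^{-2}\log(2h)\rceil$ and $F(x)=\sum_{l\le d}f(x_l)$. Under the uniform law $F$ has no atoms, so there is a level $s$ for which $E=\{F\ge s\}$ has measure $1/h$. By Hoeffding's inequality, $\{F\ge\vartheta d/2\}$ has measure at most $e^{-\vartheta^2d/32}\le1/(2h)$. Hence $s\le\vartheta d/2$.

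Let $\hat\pi$ agree with the expert outside $E$ and choose $u_l=\sqrt{v(x_l)}$ on $E$. Then $\ell\le\kappa d\,\one_E$. This proves the first two claims if $c$ is small enough.

\emph{Staying in $E$.} From a state in $E$, \eqref{eq:trap} shows that the next value of $F$ under $\hat\pi$ has mean at least $\varrho s+\vartheta d\ge s+\vartheta d/2$. Its summands are conditionally independent. By Hoeffding's inequality, the learner leaves $E$ in one step with probability at most $1/(2h)$. It thus stays for $h$ further steps with probability at least $1/2$.

\emph{Entering $E$.} The expert's transition operator has eigenvalue $e^{-|n|^2/2}$ on the Fourier mode $n\in\mathbb Z^d$. After $h$ steps from any state, its density relative to the uniform law is therefore at least $(1-6e^{-h/2})^d\ge1/2$, provided $H_0\ge C$.

From a uniform start, let $V$ count the expert's visits to $E$ in $h$ consecutive steps. Then $\E V=1$ and $\mathrm{Var}\,V\le1+2\sum_{k\ge1}e^{-k/2}\le5$. So $\PP(V\ge1)\ge(\E V)^2/\E V^2\ge1/6$. The learner follows the expert until it reaches $E$. Hence, from any state, it reaches $E$ within $2h$ steps with probability at least $1/12$.

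It follows that the learner spends on average at least $h/24$ steps in $E$ during each block of $3h$ steps. There are at least $H/(6h)$ complete blocks. The reward $\one_E$ gives $\Gap\ge\frac1{144}-\frac1h\ge\frac1{200}$.
\end{proof}

\section{Discussion on what makes errors compound}
\noindent\textbf{The control frequency.} Take $T=1$, $B=d$ and $K\ge\log d$, with $K$ and $H$ large. By Corollary~\ref{cor:square} and Theorem~\ref{thm:lower}, the per-step squared error that guarantees a small constant gap in the worst case is $\min\{H,e^K\}^{-\Theta(1)}$. Raising the frequency makes offline cloning harder until $H$ reaches $e^{\Theta(K)}$, and not beyond. By \eqref{eq:gausskl}, $K$ bounds, up to a constant, the information about the policy in the noise of one step. It stays bounded if actions affect the noise in only a few directions. It is of order $d$ if they can change every variance by even one percent.

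\medskip\noindent\textbf{The loss function.} Let $\varphi$ be non-decreasing, with $\varphi(0)=0$ and $\varphi(z)\le e^{o(z)}$. In Theorem~\ref{thm:lower}, take $T=1$ and $H\ge e^{cK}$. Then $\E\varphi(\ell_k)\le C\varphi(K)e^{-cK}$ is exponentially small in $K$, while $d=O(K)$ and the gap is constant. So Theorem~\ref{thm:offline} fails for every such loss, whatever the polynomial prefactor. Exponential losses are used in other contexts under the name of tilted risk minimisation \cite{LBSS21}.

\medskip\noindent\textbf{Regularity and interaction.} Theorem~\ref{thm:linear} shows that the factor $e^{\Theta(K)}$ needs an irregular learner and offline data together. Like the lower bound of \cite{RB10}, Theorem~\ref{thm:lower} limits what a small offline loss can certify. It is not a sample complexity lower bound against all algorithms.

\section{Conclusion}
With action-dependent noise, the trajectories of an expert and of an imperfect imitator can be told apart at high frequency, but their state distributions can remain close. The squared loss ensures this if the learner is regular, or if the expert is regular and can be queried. For offline cloning of a regular expert by arbitrary Markov policies, exponential growth of the loss is sufficient, and subexponential growth is not. We have not optimised the logarithm in Theorem~\ref{thm:linear}, nor the polynomial and the time weights in Theorem~\ref{thm:offline}. Degenerate noise, and the case where neither policy is regular, are not covered.

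\begin{thebibliography}{99}
\small
\bibitem{AJK15} A.~Alfonsi, B.~Jourdain and A.~Kohatsu-Higa. Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme. \emph{Electron. J. Probab.}, 20, 2015.
\bibitem{AC23} J.~Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv preprint, 2023.
\bibitem{AGS08} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
\bibitem{BHX26} J.~Blanchet, L.~Hao and R.~Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.
\bibitem{BJP23} A.~Block, A.~Jadbabaie, D.~Pfrommer, M.~Simchowitz and R.~Tedrake. Provable guarantees for generative behavior cloning: bridging low-level stability and high-level behavior. \emph{NeurIPS}, 2023.
\bibitem{BRS16} V.~Bogachev, M.~R\"ockner and S.~Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations. \emph{J. Funct. Anal.}, 271, 2016.
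\bibitem{CX26} H.~Cao and T.~Xie. Understanding behavior cloning with action quantization. arXiv:2603.20538, 2026.
\bibitem{CE02} D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 161, 2002.
\bibitem{DMSV16} G.~De Philippis, A.~M\'esz\'aros, F.~Santambrogio and B.~Velichkov. BV estimates in optimal transportation and applications. \emph{Arch. Ration. Mech. Anal.}, 219, 2016.
\bibitem{DG02} G.~Durham and A.~R.~Gallant. Numerical techniques for maximum likelihood estimation of continuous-time diffusion processes. \emph{J. Bus. Econom. Statist.}, 20, 2002.
\bibitem{Fol22} H.~F\"ollmer. Optimal couplings on Wiener space and an extension of Talagrand's transport inequality. In \emph{Stochastic Analysis, Filtering, and Stochastic Optimization}. Springer, 2022.
\bibitem{FBM24} D.~Foster, A.~Block and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
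\bibitem{Gan91} N.~Gantert. \emph{Einige grosse Abweichungen der Brownschen Bewegung}. PhD thesis, Universit\"at Bonn, 1991.
\bibitem{HW98} C.~Harris and D.~Wolpert. Signal-dependent noise determines motor planning. \emph{Nature}, 394, 1998.
\bibitem{Kry80} N.~Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{LM10} V.~Lemaire and S.~Menozzi. On some non asymptotic bounds for the Euler scheme. \emph{Electron. J. Probab.}, 15, 2010.
\bibitem{LBSS21} T.~Li, A.~Beirami, M.~Sanjabi and V.~Smith. Tilted empirical risk minimization. \emph{ICLR}, 2021.
\bibitem{MWZZ26} J.~Ma, G.~Wang, J.~Zhang and X.~Zhou. Learning to solve stochastic controls with unknown drifts and running rewards: theory, algorithms and convergence. arXiv:2609.14972, 2026.
\bibitem{Mer69} R.~Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Rev. Econ. Stat.}, 51, 1969.
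\bibitem{PZTM22} D.~Pfrommer, T.~Zhang, S.~Tu and N.~Matni. TaSIL: Taylor series imitation learning. \emph{NeurIPS}, 2022.
\bibitem{RW23} P.~Ren and F.-Y.~Wang. Bi-coupling method and applications. arXiv preprint, 2023.
\bibitem{RBH25} D.~Rohatgi, A.~Block, A.~Huang, A.~Krishnamurthy and D.~Foster. Computational-statistical tradeoffs at the next-token prediction barrier: autoregressive and imitation learning under misspecification. \emph{COLT}, 2025.
\bibitem{RB10} S.~Ross and J.~A.~Bagnell. Efficient reductions for imitation learning. \emph{AISTATS}, 2010.
\bibitem{RGB11} S.~Ross, G.~Gordon and J.~A.~Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. \emph{AISTATS}, 2011.
\bibitem{Ser18} D.~Serre. Divergence-free positive symmetric tensors and fluid dynamics. \emph{Ann. Inst. H. Poincar\'e C}, 35, 2018.
\bibitem{She91} S.-J.~Sheu. Some estimates of the transition density of a nondegenerate diffusion Markov process. \emph{Ann. Probab.}, 19, 1991.
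\bibitem{SPJ25} M.~Simchowitz, D.~Pfrommer and A.~Jadbabaie. The pitfalls of imitation learning when actions are continuous. \emph{COLT}, 2025.
\bibitem{Vil03} C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.
\bibitem{Wan11} F.-Y.~Wang. Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. \emph{Ann. Probab.}, 39, 2011.
\end{thebibliography}

\appendix
\section{Proofs and auxiliary results}

\subsection{Proof of Proposition \ref{prop:discrete}}\label{app:discrete}
Write $\xi_k=\sqrt m\,(W_{(k+1)/m}-W_{k/m})$. On $(k/m,(k+1)/m]$ put
\[
\theta_t=\bar\sigma^{-1}\sigma_k,\qquad \beta_t=\sqrt{m\Delta}\,\bar\sigma^{-1}b_k .
\]
Then $Z_{j/m}=\bar\sigma^{-1}(X_j-x)/\sqrt{m\Delta}$. On this interval $\kappa^{-1}I\preceq A_t\preceq\kappa I$ and $\Gamma_t\le C_2e_k$. Let $\tau$ and $\Lambda$ be as in Theorem~\ref{thm:main}. The index $\jmath=\lceil m\tau\rceil$ has law $(\omega_j^m)$.

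Let $\mathcal G$ be generated by $\tau$ and the history up to time $\tau$. Given $\mathcal G$, the increment $(Z_{\jmath/m}-Z_\tau)/\sqrt{\jmath/m-\tau}$ has law $\cN(w,A)$, where $A=A_\tau$ and $|w|\le|\beta_\tau|$. Let $\Lambda'$ be the log-likelihood ratio of $\cN(w,A)$ to $\gamma$, evaluated at this increment. Then
\[
\E[\Lambda'\mid\mathcal G]=\E[\Psi(\Lambda')\mid\mathcal G]=\tfrac12\big(D(A)+|w|^2\big)\le\tfrac12\Gamma_\tau .
\]
Changing measure first in the increment and then in $Z_\tau$ shows that, for all measurable $h_j\ge0$,
\begin{equation}\label{eq:com}
\E\big[e^{-\Lambda-\Lambda'}h_\jmath(X_\jmath)\big]\le\sum_j\omega_j^m\int h_j\,d\gamma_j .
\end{equation}
Take $h_j=d\Law(X_j)/d\gamma_j$. Jensen's inequality and \eqref{eq:main1} give $\E\log h_\jmath(X_\jmath)\le\E(\Lambda+\Lambda')\le\frac32\E\Gamma_\tau$, which proves \eqref{eq:disc1}.

For \eqref{eq:disc2}, put $\delta_1=\sqrt{C_2}\,\delta$, so that $(\Gamma_\tau-\delta_1^2)_+\le C_2(e_{\jmath-1}-\delta^2)_+$. We claim that
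\begin{equation}\label{eq:inc}
\E[(\Lambda'-1)_+\mid\mathcal G]\le(\Gamma_\tau-\delta_1^2)_++Ce^{-c/\delta}.
\end{equation}
If $\Gamma_\tau\ge2\delta_1^2$, this follows from $(z-1)_+\le\Psi(z)$. Otherwise $\|A-I\|_F+|w|\le C_3\delta$. Put $\alpha=1/(2C_3\delta)$, which is at least one when $\delta\le c$, and $A'=I-\alpha(A-I)\succeq\frac12I$. A Gaussian integral gives
\[
\log\E[e^{\alpha\Lambda'}\mid\mathcal G]=-\frac\alpha2\log\det A-\frac12\log\det A'+\frac{\alpha(1+\alpha)}2\,w^TA'^{-1}w .
\]
Apply $-\log(1+z)\le-z+z^2$, valid for $|z|\le\frac12$, to the eigenvalues. The linear terms cancel, so the right side is at most $2\alpha^2(\|A-I\|_F^2+|w|^2)\le1$. Since $(z-1)_+\le e^{\alpha(z-1)}$, this proves \eqref{eq:inc}.

Finally, for $y\ge0$ and real $z$,
\[
y\le z_++e^{-z}(e^y-1).
\]
This is clear for $z\le0$, and for $z>0$ it follows from $y-z\le e^{y-z}-1$. Apply it with $y=g_\jmath(X_\jmath)$ and $z=(\Lambda-4)+(\Lambda'-1)$, and take expectations. The first term is bounded by \eqref{eq:main2} with $\delta_1$, together with \eqref{eq:inc}. The second is bounded by \eqref{eq:com} with $h_j=e^{g_j}-1$. This gives \eqref{eq:disc2}. \qed

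\subsection{Auxiliary results}

\begin{lemma}\label{lem:steer}
In the setting of Theorem~\ref{thm:linear}, for all integers $i\ge0$ and $m\ge1$ there is an $\cF_i$-measurable random vector $Y_i$ satisfying \eqref{eq:steer}.
\end{lemma}

\begin{proof}
Let $b_k,\sigma_k$ be the coefficients along $X$, and let $b'_k,\sigma'_k$ be the closed-loop coefficients of $\pi'$. For $k\le i$ put $\alpha_k=8\Delta+4/(i-k+m+7)\le1$. Using the same noise as $X$, define
\[
Y_0=X_0,\qquad Y_{k+1}=Y_k+\Delta b'_k(Y_k)+\sqrt\Delta\,\sigma'_k(Y_k)\xi_k+\alpha_k(X_k-Y_k).
\]
Let $z_k=\E|X_k-Y_k|^2$. By the chain rule and the convexity of relative entropy,
\[
\KL(\Law(Y_i)\,\|\,q_i)\le\frac1{2\Delta}\sum_{k<i}\alpha_k^2z_k .
\]
For $\Delta\le\alpha\le1$, convexity gives $|(1-\alpha)y+\Delta v|^2\le(1-\alpha)|y|^2+\Delta|v|^2$. By \eqref{eq:reg},
\[
|b_k-b_k'(Y_k)|^2+\|\sigma_k-\sigma'_k(Y_k)\|_F^2\le2\ell_k+2|X_k-Y_k|^2 .
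\]
Hence
\[
z_{k+1}\le(1-\alpha_k+2\Delta)z_k+2\Delta\E\ell_k\le(1-\tfrac34\alpha_k)z_k+2\Delta\E\ell_k .
\]
The definition of $\alpha_k$ gives $\alpha_{k+1}\le\alpha_k+\frac12\alpha_k^2$, so $\alpha_{k+1}(1-\frac34\alpha_k)\le\alpha_k-\frac14\alpha_k^2$. Multiplying the recursion by $\alpha_{k+1}$ and summing,
\[
\alpha_iz_i+\frac14\sum_{k<i}\alpha_k^2z_k\le2\Delta\sum_{k<i}\alpha_{k+1}\E\ell_k\le C\Delta\,\cE_i .
\]
Since $\alpha_i\ge1/(2m)$, this implies \eqref{eq:steer}.
\end{proof}

\begin{lemma}\label{lem:bridge}
Start a regular policy $\pi$ from $x$ at step $i$, and let $q$ be the density of the state $n\ge1$ steps later. Put $t=n\Delta$ and suppose that $R^2\ge B$ and $tR^6\le1$. Then
\[
q(y)\ge c\,\cN\big(x,t\,\sigma_i^\pi(x)^2\big)(y)\qquad\text{whenever }|y-x|\le R\sqrt t .
\]
\end{lemma}

\begin{proof}
We compare with the bridge of \cite{DG02}, indexed by the number $j$ of steps that remain. Set $Y^n=x$ and
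\[
U^j=\frac{y-Y^j}{j},\qquad Y^{j-1}=Y^j+U^j+\sqrt{\Delta(1-1/j)}\;\sigma^j\xi^j .
\]
Here $\sigma^j$ and $b^j$ denote the coefficients of $\pi$ at step $i+n-j$ and state $Y^j$. Write $a^j=(\sigma^j)^2$, $\bar a=\sigma^\pi_{i+n}(y)^2$ and $|v|_a^2=v^Ta^{-1}v$.

Express $q(y)$ as an expectation over this bridge and apply Jensen's inequality. Each step with $j\ge2$ contributes a relative entropy between two Gaussians, and the last step contributes a Gaussian log-density. Since $-\sum_{j=2}^n\log(1-1/j)=\log n$, we get
\begin{equation}\label{eq:jensen}
-\log q(y)\le\frac d2\log(2\pi t)+\frac12\E\log\det a^1-\sum_{j=2}^n\frac d{2j}+\frac1{2\Delta}\sum_{j=1}^n\E|U^j-\Delta b^j|^2_{a^j}.
\end{equation}

We have $U^{j-1}=U^j-\sqrt{\Delta/(j(j-1))}\,\sigma^j\xi^j$, so $U$ is a martingale as $j$ decreases. By the orthogonality of its increments,
\begin{equation}\label{eq:orth}
\frac1{2\Delta}\sum_{j=1}^n\E|U^j|_{\bar a}^2=\frac{|y-x|^2_{\bar a}}{2t}+\sum_{j=2}^n\frac{\E\tr(\bar a^{-1}a^j)}{2j}.
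\end{equation}
Burkholder's inequality in Hilbert space gives $(\E|U^j|^4)^{1/4}\le CR\sqrt{\Delta/j}$. By \eqref{eq:reg}, it follows that $(\E\|a^j-\bar a\|_F^2)^{1/2}\le CR\sqrt{j\Delta}$.

We now make the following replacements, using $\sum_{j\le n}\sqrt{\Delta/j}\le2\sqrt t$ and $d\le B\le R^2$.
\begin{itemize}
\item Removing $b^j$ from \eqref{eq:jensen} changes the right side by at most $CR^2\sqrt t+R^2t$.
\item Replacing $|U^j|^2_{a^j}$ by $|U^j|^2_{\bar a}$ changes it by at most $\frac C\Delta\sum_jR\sqrt{j\Delta}\cdot R^2\Delta/j\le CR^3\sqrt t$.
\item Replacing $\tr(\bar a^{-1}a^j)$ by $d$ in \eqref{eq:orth}, and $\log\det a^1$ by $\log\det\bar a$, costs at most $C\sqrt d\,R\sqrt t$.
\end{itemize}
The two harmonic sums cancel, and we are left with
\[
-\log q(y)\le-\log\cN(x,t\bar a)(y)+CR^3\sqrt t .
\]
Finally, $\|\bar a-\sigma^\pi_i(x)^2\|_F\le CR\sqrt t$, so replacing $\bar a$ by $\sigma_i^\pi(x)^2$ costs another $CR^3\sqrt t$. As $R^3\sqrt t\le1$, the lemma follows.
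\end{proof}

\end{document}
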